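# GRPO Without the Hessian: A Short Proof of the Variance-Adaptive Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Yin, Liang and Zhang proved that GRPO, run on a log-linear policy with orthogonal prompt features, approaches stationarity at a rate governed by the average within-prompt standard deviation of the reward. Their argument controls the Hessian on a ball around each iterate. We replace that analysis with one elementary estimate for the ratio of the success probabilities before and after an update. This proves their theorem under the same assumptions and step size, with the constant $16/3$ lowered to $4$. Their REINFORCE bound follows from the same calculation.

## 1 Introduction

Group Relative Policy Optimization (GRPO) divides the policy gradient of each prompt by the standard deviation of that prompt's reward [9]. Ge et al. [4] explain this division as a step size adapted to local curvature, and their main theorem is a convergence rate that reflects it. The proof imports a Hessian formula from [7] and bounds its norm by the reward variance. It then extends the bound to a ball, using a Lipschitz estimate and a two-case maximization, and checks that the update stays in the ball. The extended version [5] rests on the same chain of lemmas.

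How much of this machinery does the theorem need? For a log-linear policy, the old success probability divided by the new one is exactly an average of exponentials under the *old* policy. Hence no point between two iterates has to be examined. Bounding each exponential by a quadratic gives the gain of the step. The correct answer contributes nothing to the quadratic term, which is why the error is proportional to the reward variance.

**Contributions.**

- We prove the GRPO and REINFORCE rates of [4] from one short lemma. No Hessian, smoothness estimate or external result is used.
- The proof gives a smaller GRPO constant and covers every step size below twice the one in [4], including the step size of [5].

## 2 Preliminaries and problem setting

We work in the exact-gradient model of [4].

**Notation.** We write $[m]=\{1,\dots,m\}$ and let $\mathbf e_j$ be the $j$-th standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

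**Problem setup.** There are $n$ questions $q_i$, $K\ge2$ outputs $o_j$, and rewards $r(q_i,o_j)\in\{0,1\}$. Question $q_i$ has a feature matrix $X_i\in\mathbb R^{K\times d}$ with rows $\mathbf x_{i,j}^\top$, and $X_{\max}:=\max_i\|X_i\|>0$. The policy is

$$\pi_\theta(o_j\mid q_i)=\frac{\exp(\mathbf x_{i,j}^\top\theta)}{\sum_{l\in[K]}\exp(\mathbf x_{i,l}^\top\theta)}.$$

**Assumption 1.** Each question $q_i$ has exactly one output $o_{a_i}$ with reward $1$.

The mean and standard deviation of the reward on $q_i$ are then

$$J_i(\theta)=\pi_\theta(o_{a_i}\mid q_i)\in(0,1),\qquad \sigma_i(\theta)=\sqrt{J_i(\theta)\big(1-J_i(\theta)\big)}\in(0,\tfrac12].$$

Training starts from a fixed $\theta_0$. Step $t$ draws $i(t)$ uniformly from $[n]$, independently of the past, and applies one of the updates

$$\text{REINFORCE: }\ \theta_{t+1}=\theta_t+\eta\nabla J_{i(t)}(\theta_t),\qquad\quad \text{GRPO: }\ \theta_{t+1}=\theta_t+\eta\,\frac{\nabla J_{i(t)}(\theta_t)}{\sigma_{i(t)}(\theta_t)}.$$

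## 3 Main theoretical results

This section states the results informally. Appendices B and C contain the exact statements and the whole proof.

**Connection between step size and variance.**

**Lemma 1** (One-step gain; informal)**.** Under Assumption 1, a gradient step on $J_i$ of size $\alpha\le 1/(4X_{\max}^2\sigma_i(\theta)^2)$ gains at least half of its first-order prediction $\alpha\|\nabla J_i(\theta)\|^2$.

**Cross-question interaction.** As in [4], the features of different questions span orthogonal subspaces.

**Assumption 2** (Orthogonal representation)**.** $X_iX_l^\top=0$ whenever $i\ne l$.

The transpose is misplaced in the printed assumption of [4]. The form above is the one used in its proof and stated in [5]; see Appendix D.

**Convergence rates.** We begin with the unnormalized method.

**Theorem 1** (REINFORCE; informal)**.** Under Assumptions 1 and 2, REINFORCE with $\eta=1/X_{\max}^2$ has $\min_{t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2=\mathcal O(n/T)$ for every $i$.

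The GRPO rate depends on upper bounds for the standard deviations along the run.

**Assumption 3** (Bounded variance)**.** There are deterministic numbers $C_i(t)$ such that $\sigma_i(\theta_t)\le C_i(t)\le\frac12$ almost surely, for all $i\in[n]$ and $t\ge0$.

We write $\bar C_i(T):=\frac1T\sum_{t=0}^{T-1}C_i(t)$.

**Theorem 2** (GRPO; informal)**.** Under Assumptions 1–3, GRPO with $\eta=1/(2X_{\max}^2)$ has $\min_{t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2=\mathcal O\big(n\,\bar C_i(T)/T\big)$ for every $i$.

**Proof sketch.** Since $\sigma_i\le\frac12$, both methods take steps allowed by Lemma 1. Steps on other questions leave $J_i$ unchanged, and the total gain in $J_i$ is at most $1-J_i(\theta_0)$. Summing the gains gives both rates.

## 4 Conclusion

The variance-adaptive rate of GRPO follows from the softmax formula and two scalar inequalities. With the resulting constant, the GRPO bound is $2\bar C_i(T)\le1$ times the REINFORCE bound, whereas the corresponding factor in [4] can reach $4/3$. As in [4], this is a comparison of upper bounds in the exact-gradient model.

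## A Related works

**Theory for GRPO.** The model, the two rates, and the insight that reward variance sets the admissible step size are due to Ge et al. [4, 5]. Appendix C keeps their decoupling and summation argument, and the gradient bound in (3) below is a slightly sharper form of theirs. Our contribution is the proof of the one-step gain. The results of [5] without orthogonality are outside our scope. Davis and Recht [3] show that GRPO ascends a monotone rescaling of the success probability. Suk and Duan [10] factor the gradient as the reward variance times a "gradient gap" and expand the log-odds of success, assuming bounded Lipschitz scores.

**Direct analyses of softmax updates.** Liu, Li and Wei [8] estimate the improvement of tabular policy gradient from the update formula instead of from smoothness. We take the same attitude toward log-linear policies, with a different estimate. Bounding the change of a logistic loss by an average of exponentials under the current model is familiar from boosting [2]. The inequality $e^u\le1+u+u^2$ is standard for exponential weights [1], and Lattimore [6] applies it to logit increments in stochastic softmax policy gradient.

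## B Analysis of a Single Update

We use two scalar inequalities:

$$\frac1z-1\ge1-z\quad(z>0),\qquad\qquad 1-e^{-u}\ge u-u^2\quad(|u|\le1). \tag{1}$$

The first is $(z-1)^2\ge0$. The second follows from the exponential series, since $\sum_{k\ge2}1/k!<1$.

**Lemma 2** (Formal version of Lemma 1)**.** Under Assumption 1, fix $i$ and $\theta$, and put $\mathbf g=\nabla J_i(\theta)$. If $\alpha\ge0$ and $\kappa:=2\alpha X_{\max}^2\sigma_i(\theta)^2\le1$, then

$$J_i(\theta+\alpha\mathbf g)-J_i(\theta)\ge\alpha(1-\kappa)\|\mathbf g\|^2.$$

*Proof.* Write $a=a_i$, $\pi_j=\pi_\theta(o_j\mid q_i)$ and $p=\pi_a$. Let $\mathbf y_j=\mathbf x_{i,a}-\mathbf x_{i,j}=X_i^\top(\mathbf e_a-\mathbf e_j)$, so that $\mathbf y_a=0$ and $\|\mathbf y_j\|\le\sqrt2X_{\max}$. By the definition of the policy, for all $\mathbf v\in\mathbb R^d$,

$$\frac{p}{J_i(\theta+\mathbf v)}=p\sum_j e^{-\mathbf y_j^\top(\theta+\mathbf v)}=\sum_j\pi_j\,e^{-\mathbf y_j^\top\mathbf v}. \tag{2}$$

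Differentiating at $\mathbf v=0$ gives

$$\mathbf g=p\sum_{j\ne a}\pi_j\mathbf y_j,\qquad\text{so}\qquad\|\mathbf g\|\le\sqrt2X_{\max}\,p(1-p). \tag{3}$$

Thus $u_j:=\alpha\,\mathbf y_j^\top\mathbf g$ satisfies $u_a=0$ and $|u_j|\le\sqrt2\,\alpha X_{\max}\|\mathbf g\|\le\kappa\le1$. Taking $\mathbf v=\alpha\mathbf g$ in (2) and applying the two inequalities (1) in turn,

$$\begin{aligned}
J_i(\theta+\alpha\mathbf g)-p\ &\ge\ p\sum_{j}\pi_j\big(1-e^{-u_j}\big)\ \ge\ p\sum_{j\ne a}\pi_j\big(u_j-u_j^2\big)\\
&\ge\ \alpha\|\mathbf g\|^2-p(1-p)\cdot2\alpha^2X_{\max}^2\|\mathbf g\|^2\ =\ \alpha(1-\kappa)\|\mathbf g\|^2.
\end{aligned}$$

The last inequality uses (3) for the linear term and the first bound on $|u_j|$ for the quadratic term. □

## C Convergence Analysis

**Theorem 3** (REINFORCE, formal version of Theorem 1)**.** Under Assumptions 1 and 2, REINFORCE with $\eta=1/X_{\max}^2$ satisfies, for all $i\in[n]$ and $T\ge1$,

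$$\min_{0\le t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\le\frac{2n\big(1-J_i(\theta_0)\big)X_{\max}^2}{T}.$$

**Theorem 4** (GRPO, formal version of Theorem 2)**.** Under Assumptions 1–3, GRPO with $0<\eta<1/X_{\max}^2$ satisfies, for all $i\in[n]$ and $T\ge1$,

$$\min_{0\le t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\le\frac{n\big(1-J_i(\theta_0)\big)}{\eta(1-\eta X_{\max}^2)\,T}\,\bar C_i(T). \tag{4}$$

In particular, for $\eta=1/(2X_{\max}^2)$,

$$\min_{0\le t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\le\frac{2n\big(1-J_i(\theta_0)\big)X_{\max}^2}{T}\cdot2\,\bar C_i(T). \tag{5}$$

Theorem 4 of [4] is (5) with the larger last factor $\frac83\bar C_i(T)$. For the step size $\eta=2/(5X_{\max}^2)$ of [5], inequality (4) gives the factor $\frac{25}{12}\bar C_i(T)$, where [5] has $\frac52\bar C_i(T)$.

*Proof of Theorems 3 and 4.* Fix $i$ and write $\mathbf g_t=\nabla J_i(\theta_t)$. Consider GRPO first, and put $c=\eta(1-\eta X_{\max}^2)$.

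If $i(t)\ne i$, then by (3) the step is a linear combination of the rows of $X_{i(t)}$. Assumption 2 gives $X_i\theta_{t+1}=X_i\theta_t$, so $J_i$ does not change. If $i(t)=i$, then Lemma 2 applies with $\alpha=\eta/\sigma_i(\theta_t)\ge\eta/C_i(t)$ and $\kappa=2\eta X_{\max}^2\sigma_i(\theta_t)\le\eta X_{\max}^2<1$. Therefore

$$J_i(\theta_{t+1})-J_i(\theta_t)\ \ge\ \mathbf 1\{i(t)=i\}\,\frac{c\,\|\mathbf g_t\|^2}{C_i(t)}. \tag{6}$$

The index $i(t)$ is uniform and independent of $\theta_t$. Taking expectations, summing over $t$ and using $J_i\le1$, we obtain

$$1-J_i(\theta_0)\ \ge\ \frac cn\sum_{t=0}^{T-1}\frac{\mathbb E\|\mathbf g_t\|^2}{C_i(t)}\ \ge\ \frac{c\,T}{n\,\bar C_i(T)}\,\min_{0\le t<T}\mathbb E\|\mathbf g_t\|^2,$$

where the last step is the arithmetic–harmonic mean inequality. This proves (4).

For REINFORCE, Lemma 2 applies with $\alpha=1/X_{\max}^2$ and $\kappa=2\sigma_i(\theta_t)^2\le\frac12$. So (6) holds with $c=1/(2X_{\max}^2)$ and with $1$ in place of $C_i(t)$, and the same summation proves Theorem 3. □

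## D Discussion on the Assumptions

The proofs above do not depend on this section.

**(i) Several correct answers.** Assumption 1 can be weakened to require only that each question has both correct and incorrect outputs, with $J_i$ the total probability of the correct ones. In the proof of Lemma 2, let $S$ be the set of correct indices, $p=\sum_{j\in S}\pi_j$ and $\mathbf m=\frac1p\sum_{j\in S}\pi_j\mathbf x_{i,j}$. Put $\mathbf y_j=\mathbf m-\mathbf x_{i,j}$ for $j\notin S$ and $\mathbf y_j=0$ for $j\in S$. Then $\|\mathbf y_j\|\le\sqrt2X_{\max}$ by convexity, and direct differentiation gives

$$\mathbf g=p\Big(\mathbf m-\sum_j\pi_j\mathbf x_{i,j}\Big)=p\sum_{j\notin S}\pi_j\mathbf y_j.$$

By Jensen's inequality, $A:=\sum_{j\in S}\pi_je^{(\mathbf x_{i,j}-\mathbf m)^\top\mathbf v}\ge p$. Hence

$$\frac p{J_i(\theta+\mathbf v)}=p+\frac pA\sum_{j\notin S}\pi_je^{-\mathbf y_j^\top\mathbf v}\le\sum_j\pi_je^{-\mathbf y_j^\top\mathbf v}.$$

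The rest of the proof uses only this direction of (2). Lemma 2 and both theorems therefore hold with the same constants.

**(ii) The transpose in Assumption 2.** The condition $X_i^\top X_l=0$ printed in [4] cannot be taken literally, because the GRPO rate would then be false. Let $n=2$, $d=1$ and $\theta_0=0$, let $o_1$ be correct for both questions, and take

$$X_1=(0,2,-1,0,0)^\top,\qquad X_2=(0,0,0,-2,1)^\top.$$

Then $X_1^\top X_2=0$ and $J_1(\theta)=J_2(-\theta)=1/(3+e^{2\theta}+e^{-\theta})$. The only critical points of $J_1$ and $J_2$ are their maxima, at $-\frac13\ln2$ and $\frac13\ln2$ respectively.

With $\eta=1/(2X_{\max}^2)$, every GRPO step has length less than $1$ by (3), and it points toward $0$ when $|\theta_t|\ge1$. So the iterates stay in $[-2,2]$, where $(J_1')^2+(J_2')^2\ge\delta$ for some $\delta>0$. The law of $\theta_t$ is symmetric about $0$, and thus $\mathbb E[J_1'(\theta_t)^2]\ge\delta/2$ for every $t$.
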